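# Staged Capacity Expansion of Transit Networks: One Construction Order for All Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract**

The best robust expansion of a network for a small budget need not be part of the best expansion for a larger one. We ask how much is lost by fixing one construction order before the budget is known. We use the model of Ordóñez and Zhao: capacity is divisible and has positive linear prices, the uncertainty sets do not change over time, and every demand can be routed before expansion. We show that some order obtains at least 82% of the optimal reduction in worst case cost at every budget simultaneously, and that no guarantee above $\sqrt3/2\approx 86.6\%$ is possible. For two budgets the best guarantee is exactly $8/9$. When funds arrive at a constant rate, a second order keeps the accumulated worst case cost within a factor $1.5441\ldots$ of the accumulated optima over every horizon, and this constant is best possible. The guarantees hold for every non-negative, continuous, convex and non-increasing cost function.

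## 1 Introduction

Highway programs are built over many years, and their funding can stop at any point. Capacity that has been installed on one road cannot be moved to another. A planner therefore needs a construction order that has spent its money well wherever it is interrupted. Ordóñez and Zhao (2004) motivate their robust capacity expansion problem partly by the importance of this order, and their experiments cover a range of budgets. However, each budget is solved separately, as in the parametric problem of Fulkerson (1959), and the resulting plans need not be compatible.

Nested solutions have been studied mainly for discrete problems. For incremental maximization of accountable set functions, Bernstein et al. (2022) obtain a fraction $1/2.618$ of the optimum, and Disser et al. (2023) obtain $1/1.772$ with randomization. For monotone submodular functions, the greedy guarantee of $1-1/e$ (Nemhauser et al. 1978) was recently improved to about $1/1.373\approx0.728$ by Bienkowski et al. (2026). For minimization problems the standard technique is to combine solutions of geometrically increasing size, which loses a factor $e$ when randomized (Goemans and Kleinberg 1998, Chrobak et al. 2008, Lin et al. 2010). Cumulative objectives are studied in incremental network design (Baxter et al. 2014, Kalinowski et al. 2015) and by Goemans and Unda (2017).

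The savings from capacity expansion are concave, but in general they are not submodular, since arcs in series complement each other. The best guarantees we know how to obtain for them from earlier methods are $1-1/e\approx0.632$ of the optimal savings, by the greedy argument, and a factor $e\approx2.718$ in cumulative cost, by randomized doubling. We are not aware of earlier work on the best constants for this class.

In this paper we improve these guarantees to $0.82$ and $1.5441\ldots$, respectively. The second constant is exact. The first is within $0.047$ of the truth, and we do not close this gap. The order that achieves $0.82$ is simple: lower the price of capital steadily, and keep building a small fraction of the plan that is optimal at the current price. We also show that uncertainty alone can make staging costly. The bound $\sqrt3/2$ already holds on corridors where every individual travel time scenario has nested optimal plans.

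Averaging over a logarithmic scale is the idea behind randomized doubling. Matuschke et al. (2018) apply it to thresholds on weights, which is the closest precedent we know for our use of prices. What we add is the analysis of a moving window of plans, which convexity allows to be used at the same time, and the accompanying impossibility results.

The rest of the introduction recalls the model. Section 2 defines the staged problem and explains its difficulty. Section 3 constructs the schedules, Section 4 gives the networks that limit them, and Section 5 concludes.

### 1.1 The robust capacity expansion model

Consider a directed network with $m$ arcs, incidence matrix $N$, capacities $u$, and prices $d$ per unit of new capacity. Demands $b$ and travel times $c$ lie in non-empty compact convex sets $\mathcal U_b$ and $\mathcal U_c$. The worst case cost of an expansion plan $y\ge0$ is

$$
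\phi(y)=\max_{b\in\mathcal U_b,\;c\in\mathcal U_c}\ \min\{c^\top x \mid Nx=b,\ 0\le x\le u+y\}.
$$

In the multicommodity version, each commodity has its own flow and the flows share the capacity $u+y$.

**Assumption 1** *All prices $d_e$ are positive, all travel times are non-negative, and every demand in $\mathcal U_b$ can be routed within the capacities $u$.*

We call a function $\phi:\mathbb R^m_+\to[0,\infty)$ *admissible* if it is continuous, convex, and non-increasing in each coordinate. Under Assumption 1 the worst case cost is admissible in both versions. Indeed, it is a bounded supremum of linear programming values, each continuous, convex and non-increasing in $y$. It is therefore convex (Ordóñez and Zhao 2004, Theorem 1), non-increasing and lower semicontinuous. A finite convex function on a polyhedron is also upper semicontinuous (Rockafellar 1997, Theorem 10.2).

## 2 The Staged Capacity Expansion Problem

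Fix an admissible $\phi$ and prices $d>0$. For a budget $I\ge0$, define

$$
z(I)=\min\{\phi(y)\mid d^\top y\le I,\ y\ge0\},\qquad g(y)=\phi(0)-\phi(y),\qquad v(I)=\phi(0)-z(I).
$$

Thus $g(y)$ is the saving achieved by $y$, and $v(I)$ is the optimal saving. The function $v$ is concave and non-decreasing, with $v(0)=0$.

Let $y^*(I)$ be the optimal plan of least Euclidean norm. It is a Borel function of $I$, because it is the pointwise limit as $k\to\infty$ of the minimizers of $\phi(y)+\|y\|^2/k$, which are continuous in $I$.

A *schedule* is a coordinatewise non-decreasing map $I\mapsto y(I)\in\mathbb R^m_+$ with $d^\top y(I)\le I$ for all $I\ge0$. It is *$\rho$-competitive* if

$$
g(y(I))\ge\rho\,v(I)\qquad\text{for all } I\ge0 .
$$

If funds arrive at unit rate, then $I$ also measures time, and the *cumulative cost* up to a horizon $T$ is $\int_0^T\phi(y(I))\,dI$. We compare it with $\int_0^Tz(I)\,dI$, the cost for a planner who can relocate capacity for free.

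### 2.1 Combining plans

All our constructions use the following fact.

**Lemma 1** *Let $\nu$ be a measure of total mass at most one on a family of plans $y^\xi\ge0$, and suppose that $y\ge\int y^\xi\,\nu(d\xi)$. Then $g(y)\ge\int g(y^\xi)\,\nu(d\xi)$. If $\nu$ has mass one, then equivalently $\phi(y)\le\int\phi(y^\xi)\,\nu(d\xi)$.*

**Proof:** Put any missing mass on the plan $0$, for which $g(0)=0$. The claim follows from the monotonicity of $g$ and Jensen's inequality. ■

A *parallel network* has two nodes, one unit of demand, and no uncertainty. It has an existing arc with capacity $1$ and travel time $c_0$. It also has candidate arcs $i=1,\dots,n$ with capacity $0$, price $d_i$ and travel time $c_i\le c_0$. Expanding the existing arc is useless, so we omit that coordinate. For these networks,

$$
g(y)=\max\Big\{\sum_i(c_0-c_i)x_i\ \Big|\ 0\le x\le y,\ \sum_ix_i\le1\Big\},
$$

and therefore

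$$
g(y)\le\theta+\sum_iy_i\,(c_0-c_i-\theta)^+\qquad\text{for every }\theta\ge0. \tag{1}
$$

The next result shows that no topology or uncertainty set is worse than these networks. It is the analogue of the reduction to separable instances in Disser et al. (2023).

**Proposition 1** *If every parallel network has a $\rho$-competitive schedule, then so does every admissible $\phi$.*

**Proof:** Fix budgets $0<I_1<\dots<I_n$. Form the parallel network with $d_k=I_k$, $c_0=v(I_n)$ and $c_k=c_0-v(I_k)$. Its optimal saving at budget $I_k$ is at least $v(I_k)$. Let $a(I)$ be a $\rho$-competitive schedule for it.

Then $y(I)=\sum_ka_k(I)\,y^*(I_k)$ is a schedule for $\phi$. Apply Lemma 1, using as weights the optimal flows on the candidate arcs under $a(I_j)$. This gives $g(y(I_j))\ge\rho\,v(I_j)$ for every $j$.

Schedules form a closed subset of the compact product $\prod_{I\ge0}\{y\ge0\mid d^\top y\le I\}$. The requirement at each budget is a closed condition, and we have shown that any finite number of these requirements can be met. Hence all of them can be met. ■

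### 2.2 Difficulty of staging

It would be natural to ask that $\phi(y(I))$ stay within a constant factor of $z(I)$ at every budget. This is impossible.

**Example 1:** Take a parallel network with $c_0=M^2$, $(d_1,c_1)=(1,M)$ and $(d_2,c_2)=(2,1)$, where $M>1$. Then $z(1)\le M$ and $z(2)=1$. If $y_1(1)\ge1/2$, then $y_2(2)\le3/4$, so $\phi(y(2))\ge M/4$. If $y_1(1)<1/2$, then the total new capacity at budget $1$ is at most $3/4$, so $\phi(y(1))\ge M^2/4$. Every schedule thus loses a factor $M/4$ at one of the two budgets.

For this reason we compare savings at individual budgets, and we compare costs cumulatively.

## 3 Constructing Schedules

Throughout this section $\phi$ is admissible and $d>0$. We begin with two budgets, where the trade-off is easy to see. We then treat all budgets at once, and finally the cumulative cost.

### 3.1 Case of two budgets

**Theorem 1** *For any budgets $0<I_1<I_2$ there are plans $0\le y^1\le y^2$ with $d^\top y^k\le I_k$ and $g(y^k)\ge\frac89v(I_k)$ for $k=1,2$.*

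**Proof:** If $v(I_1)=0$, then $v\equiv0$ and there is nothing to prove. Otherwise let $\sigma=I_1/I_2$, $\omega=v(I_1)/v(I_2)$ and $\eta=\sigma/\omega$. By concavity, $\eta\le1$. For $a\in[0,1]$, set

$$
y^1=a\,y^*(I_1)+(1-a)\sigma\,y^*(I_2),\qquad y^2=a\,y^*(I_1)+(1-a\sigma)\,y^*(I_2).
$$

These plans are nested and respect the budgets. Apply Lemma 1 with weights $a$ and $(1-a)\sigma$ for $y^1$, and with weights $a\sigma$ and $1-a\sigma$ for $y^2$. We obtain

$$
\frac{g(y^1)}{v(I_1)}\ge1-(1-a)(1-\eta),\qquad \frac{g(y^2)}{v(I_2)}\ge1-a\eta\,\omega(1-\omega)\ge1-\frac{a\eta}{4}.
$$

If $\eta\le4/9$, take $a=1$. Otherwise take $a=4/(9\eta)$. The second loss is then at most $1/9$, and the first is $\frac{13}{9}-\eta-\frac{4}{9\eta}\le\frac{13}{9}-\frac43=\frac19$. ■

### 3.2 Savings at every budget

For $r\in\mathbb R$, let $\hat y(r)$ be the least norm minimizer of $\phi(y)+e^{-r}d^\top y$ over $y\ge0$. This is the optimal plan when capital has price $e^{-r}$. Like $y^*$, it is a Borel function. For a window length $L>0$, the *price sweep* is the non-decreasing family of plans

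$$
Y(f)=\frac1L\int_{-\infty}^f\hat y(r)\,dr,\qquad f\in\mathbb R. \tag{2}
$$

Its analysis reduces to an inequality in one variable.

**Lemma 2** *Let $L=13/15$ and $\rho=0.82$. For every $h\ge0$,*

$$
\min\Big\{\frac hL,\,1\Big\}-\frac hL\,e^{-h}\ \ge\ (\rho-e^{-h})^+ .
$$

**Proof:** The left side is non-negative, since $e^{-h}\le1$ and $he^{-h}\le1/e<L$. It remains to compare it with $\rho-e^{-h}$.

For $h\le L$, the required inequality is $(1-h/L)(1-e^{-h})\le0.18$. Since $1-e^{-h}\le2h/(2+h)$, it suffices that

$$
\tfrac{30}{13}h^2-1.82\,h+0.36\ge0 .
$$

This holds because the discriminant $3.3124-43.2/13$ is negative.

For $h\ge L$, the required inequality is $(h/L-1)e^{-h}\le0.18$. The left side is largest at $h=L+1$, where it equals $\frac{15}{13}e^{-28/15}<0.179$. ■

**Theorem 2** *Every admissible $\phi$ has a $0.82$-competitive schedule. One is given by the price sweep (2) with $L=13/15$, indexed by the amount spent.*

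**Proof:** Let $\rho=0.82$ and $s(r)=d^\top\hat y(r)$. For $\lambda>0$, define

$$
P(\lambda)=\max_{y\ge0}\{g(y)-\lambda\,d^\top y\}.
$$

We first express all the relevant quantities as integrals against one measure.

The function $P$ is convex, and $-s(r)$ is a subgradient of $P$ at $e^{-r}$. Hence $s$ is non-decreasing. Comparing $\hat y(r)$ with the plan $0$ gives $s(r)\le\phi(0)e^r$. It follows that (2) converges and that $\hat y(r)\to0$ as $r\to-\infty$. By continuity of $g$, we also have $P(\lambda)\to0$ as $\lambda\to\infty$.

Let $\sigma$ be the measure on $\mathbb R$ with $s(r)=\sigma((-\infty,r])$ for almost every $r$. Integrating the subgradient from $\lambda$ to $\infty$ gives

$$
P(\lambda)=\int(e^{-\xi}-\lambda)^+\,\sigma(d\xi).
$$

Set $\mu(d\xi)=e^{-\xi}\sigma(d\xi)$. For almost every $r$,

$$
g(\hat y(r))=P(e^{-r})+e^{-r}s(r)=\mu((-\infty,r]).
$$

Now fix $f$, and write $\lambda=e^{-f}$, $I=d^\top Y(f)$ and $h=f-\xi$. In the next three formulas, the integrals against $\mu$ are over $\xi\le f$. Lemma 1, applied to the uniform distribution on $[f-L,f]$, gives

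$$
g(Y(f))\ \ge\ \frac1L\int_{f-L}^fg(\hat y(r))\,dr=\int\min\Big\{\frac hL,1\Big\}\,\mu(d\xi). \tag{3}
$$

The amount spent satisfies

$$
\lambda I=\frac{e^{-f}}L\int_{-\infty}^fs(r)\,dr=\int\frac hL\,e^{-h}\,\mu(d\xi). \tag{4}
$$

Finally, testing the plan $y^*(I)$ in the definition of $P(\lambda/\rho)$ gives

$$
\rho\,v(I)-\lambda I\ \le\ \rho\,P(\lambda/\rho)=\int(\rho-e^{-h})^+\,\mu(d\xi). \tag{5}
$$

Subtract (4) from (3), and apply Lemma 2 and (5). We obtain

$$
g(Y(f))-\lambda I\ \ge\ \rho\,v(I)-\lambda I,
$$

that is, $g(Y(f))\ge\rho\,v(I)$.

If $s\equiv0$, then $P\equiv0$ and $v\equiv0$, so the theorem is trivial. Otherwise $d^\top Y(f)$ increases continuously from $0$ to $\infty$, and it is strictly increasing where it is positive. Each $I>0$ then determines a unique $f$. Setting $y(I)=Y(f)$ and $y(0)=0$ gives the schedule. ■

Theorem 2 applies even when evaluating $\phi$ is hard. In the polyhedral case that Ordóñez and Zhao show to be tractable, a schedule can also be computed efficiently.

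**Corollary 1** *Under Assumption 1, suppose that each commodity has one source, one sink, a demand in its own non-negative interval, and travel times in its own polytope. Given $0<I_-<I_+$ and $\varepsilon>0$, one can compute, in time polynomial in the rational input and $1/\varepsilon$, a schedule whose ratio on $[I_-,I_+]$ is within a factor $1+\varepsilon$ of the best possible. In particular, this ratio is at least $0.82/(1+\varepsilon)$.*

**Proof:** Apply Corollary 3 of Ordóñez and Zhao (2004) with capacities $u+y$ and budget zero. It expresses $\phi(y)$ as the minimum of a linear program of polynomial size in which $y$ appears only on the right-hand side.

Choose polynomially many budgets $I_-=I_1<\dots<I_n=I_+$ with $I_{k+1}\le(1+\varepsilon)I_k$, and compute $\phi(0)$ and each $v(I_k)$. The problem

$$
\max\{\rho\le1\mid 0\le y^1\le\dots\le y^n,\ \ d^\top y^k\le I_k,\ \ \phi(y^k)\le\phi(0)-\rho\,v(I_k)\ \text{ for all }k\}
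$$

is then a linear program of polynomial size. Its value is at least the ratio of any schedule on $[I_-,I_+]$. Use $y^k$ for $I_k\le I<I_{k+1}$, use $0$ before $I_1$, and use $y^n$ from $I_n$ on. Since $v(I)\le(1+\varepsilon)v(I_k)$ on $[I_k,I_{k+1}]$, at most a factor $1+\varepsilon$ is lost. ■

### 3.3 Cumulative cost

Let $\alpha=1.5936\ldots$ be the positive root of $\alpha=2(1-e^{-\alpha})$, and let

$$
C=\frac{e^\alpha-1}{\alpha^2}=\frac{e^\alpha}{2\alpha}=1.5441\ldots
$$

For the cumulative cost we sweep over budgets instead of prices.

**Theorem 3** *For every admissible $\phi$, the schedule*

$$
y(I)=\frac1\alpha\int_0^{\alpha I}y^*(s)\,\frac{ds}{s}
$$

*satisfies, for all $T>0$ simultaneously,*

$$
\int_0^T\phi(y(I))\,dI\ \le\ \int_0^Tz(I/C)\,dI\ \le\ C\int_0^Tz(I)\,dI .
$$

**Proof:** Since $d^\top y^*(s)\le s$ and $d>0$, the integral converges and defines a schedule. The measure $ds/(\alpha s)$ has mass one on $[\alpha Ie^{-\alpha},\alpha I]$, so Lemma 1 gives

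$$
\phi(y(I))\le\frac1\alpha\int_0^\alpha z(\alpha Ie^{-h})\,dh .
$$

Let $Z(T)=\int_0^Tz(I)\,dI$. This function is concave and non-decreasing. Integrating over $I$ yields

$$
\int_0^T\phi(y(I))\,dI\le\frac1{\alpha^2}\int_0^\alpha e^hZ(\alpha Te^{-h})\,dh=C\int_0^\alpha Z(\alpha Te^{-h})\,\frac{e^h\,dh}{e^\alpha-1}.
$$

Under the probability measure in the last integral, the mean of $\alpha Te^{-h}$ is $T/C$. By Jensen's inequality, the right side is at most

$$
C\,Z(T/C)=\int_0^Tz(I/C)\,dI ,
$$

and this is at most $C\,Z(T)$. ■

The first inequality of the theorem says that irreversibility costs no more than a slower flow of funds. The schedule does at least as well as a planner who can relocate capacity but is funded at $1/C\approx64.8\%$ of the rate. The factor $C$ also survives discounting and the removal of unavoidable cost.

**Corollary 2** *Let $z_\infty=\inf\phi$. For every non-increasing weight $W\ge0$, the schedule of Theorem 3 satisfies*

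$$
\int_0^\infty W(I)\,\big(\phi(y(I))-z_\infty\big)\,dI\le C\int_0^\infty W(I)\,\big(z(I)-z_\infty\big)\,dI .
$$

**Proof:** The function $\phi-z_\infty$ is admissible and has the same optimal plans as $\phi$. Apply Theorem 3 to it on each interval $\{I\mid W(I)>w\}$, and integrate over $w>0$. ■

## 4 Worst Case Networks

We now bound what any schedule can achieve. All the networks in this section satisfy Assumption 1 and have one source, one sink, and a known unit demand.

### 4.1 A 3-arc network

**Proposition 2** *The constant $8/9$ in Theorem 1 cannot be increased.*

**Proof:** Take the parallel network with $c_0=2$, $(d_1,c_1)=(1,1)$ and $(d_2,c_2)=(3,0)$. Then $v(1)=1$ and $v(3)=2$. Consider nested plans $y^1\le y^2$ for the budgets $1$ and $3$, and let $a$ be the capacity of arc $1$ in $y^1$. Inequality (1), with $\theta=0$ and $\theta=1$ respectively, gives

$$
g(y^1)\le a+\frac{2(1-a)}{3},\qquad g(y^2)\le1+\frac{3-a}{3}.
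$$

Hence $\frac13\cdot\frac{g(y^1)}{v(1)}+\frac23\cdot\frac{g(y^2)}{v(3)}\le\frac89$. ■

### 4.2 Parallel networks and corridors

A *corridor* consists of an initial arc followed by $n$ links in series. Link $i$ has a slow arc with capacity $1$ and travel time $c_i$. It also has a fast arc with capacity $0$, travel time $0$ and price $d_i$. The initial arc has capacity $1$ and travel time $c_0$. Only the fast arcs are worth expanding.

If the travel times are known, the saving is $\sum_{i\ge1}c_i\min\{y_i,1\}$. Building the links in decreasing order of $c_i/d_i$ is then optimal at every budget. Any loss from staging on a corridor is therefore caused by uncertainty.

**Theorem 4** *For every $\rho>\sqrt3/2$ there is a parallel network with no $\rho$-competitive schedule. The same holds for a corridor whose travel times lie in a polytope.*

**Proof:** Let $V=1+\sqrt3$ and $S=V+2$. For a given $n$, we construct networks of both kinds with prices $d_i=S^i$ such that, for $k=1,\dots,n$,

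$$
v(S^k)\ge V^k,\qquad g(y)\le V^{k-1}+\sum_iy_i\,(V^i-V^{k-1})^+ . \tag{6}
$$

For the parallel network, take $c_0=V^n$ and $c_i=V^n-V^i$. Buying one unit of arc $k$ gives the first inequality, and (1) gives the second.

For the corridor, let $\Theta=\{0,1,V,\dots,V^{n-1}\}$ and $M=V^n+\sum_{i=1}^nV^i$. For each $\theta\in\Theta$, form the non-negative scenario

$$
c_i=(V^i-\theta)^+\quad(i\ge1),\qquad c_0=M-\theta-\sum_{i\ge1}c_i .
$$

Let $\mathcal U_c$ be the convex hull of these scenarios. The routing cost is $c_0+\sum_{i\ge1}c_i(1-\min\{y_i,1\})$, which is linear in $c$. Hence $\phi(0)=M$ and

$$
g(y)=\min_{\theta\in\Theta}\Big\{\theta+\sum_i\min\{y_i,1\}\,(V^i-\theta)^+\Big\}.
$$

Both inequalities in (6) follow.

Now let $y(\cdot)$ be $\rho$-competitive. Put $\Delta^1=y(S)$ and $\Delta^j=y(S^j)-y(S^{j-1})\ge0$ for $j\ge2$. Apply (6) to $y(S^k)$, divide by $V^k$, and sum over $k$. This gives

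$$
n\rho\le\frac nV+\sum_{j=1}^n\sum_{i=j}^na_{i-j}\,\Delta_i^j,\qquad\text{where } a_r=\sum_{l=0}^r\Big(V^l-\frac1V\Big). \tag{7}
$$

We have $a_{r+1}=Va_r+(r+2)a_0$ and $a_r\ge(r+1)a_0$. Thus $a_{r+1}\le(V+2)a_r$, and so $a_r\le a_0S^r$.

Let $B_j=d^\top y(S^j)\le S^j$ and $B_0=0$. The double sum in (7) is at most

$$
a_0\sum_{j=1}^n\frac{B_j-B_{j-1}}{S^j}
=a_0\Big[\frac{B_n}{S^n}+\Big(1-\frac1S\Big)\sum_{j=1}^{n-1}\frac{B_j}{S^j}\Big]
\le a_0\Big(n-\frac{n-1}{S}\Big).
$$

Since $a_0=1-1/V$ and $a_0/S=1-\sqrt3/2$, we conclude that

$$
\rho\le1-\Big(1-\frac{\sqrt3}{2}\Big)\Big(1-\frac1n\Big).
$$

This fails for large $n$ if $\rho>\sqrt3/2$. ■

### 4.3 A network for the cumulative cost

**Theorem 5** *For every $C'<C$ there are a parallel network and a horizon $T$ such that every schedule satisfies*

$$
\int_0^T\phi(y(I))\,dI>C'\int_0^Tz(I)\,dI .
$$

*Thus the constant in Theorem 3 is best possible, even if the horizon is known in advance.*

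**Proof:** Fix $q>1$. Take $c_0=4$, and for $i=1,\dots,n$ take $d_i=q^{i-1}$ and $c_i=1/d_i$. Let $T=q^n$. Buying one unit of the most expensive affordable arc shows that $z(I)\le q/I$ on $[1,T]$. Hence

$$
\int_0^Tz(I)\,dI\le4+q\ln T. \tag{8}
$$

Let $y(\cdot)$ be any schedule. We may assume that it is right-continuous, since this changes it at only countably many points and preserves the budget constraints. Let $\beta=2C<4$. For $I\ge1$, inequality (1) with $\theta=4-\beta/I$ gives

$$
\phi(y(I))\ge\frac\beta I-\sum_iy_i(I)\Big(\frac\beta I-\frac1{d_i}\Big)^+. \tag{9}
$$

We next bound the contribution of a unit of arc $i$ built at time $\tau\ge1$. If $\tau\le\beta d_i$ and $a=\ln(\beta d_i/\tau)$, then

$$
\int_\tau^\infty\Big(\frac\beta I-\frac1{d_i}\Big)^+dI=\beta(a-1+e^{-a})=\frac{\beta^2d_i}{\tau}\,e^{-a}(a-1+e^{-a}).
$$

The function $e^{-a}(a-1+e^{-a})$ has derivative $e^{-a}(2-a-2e^{-a})$. Its maximum over $a\ge0$ is therefore attained at $a=\alpha$, and equals $\alpha e^{-\alpha}/2=1/(4C)$. So the integral is at most $Cd_i/\tau$. If $\tau>\beta d_i$, the integral is zero and the same bound holds.

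Let $B(\tau)=d^\top y(\tau)\le\tau$, and count everything built by time $1$ as built at time $1$. Integrating (9) and exchanging the order of integration gives

$$
\begin{aligned}
\int_1^T\phi(y(I))\,dI&\ge2C\ln T-C\Big(B(1)+\int_{(1,T]}\frac{dB(\tau)}\tau\Big)\\
&=2C\ln T-C\Big(\frac{B(T)}T+\int_1^T\frac{B(\tau)}{\tau^2}\,d\tau\Big)\\
&\ge C(\ln T-1).
\end{aligned}
$$

Compare this with (8). Choosing $q$ close to $1$, and then $n$ large, proves the theorem. ■

## 5 Conclusions

In the robust capacity expansion model with divisible capacity, the loss from committing to a construction order is bounded independently of the network and the uncertainty sets. For two budgets, the worst case loss is exactly one ninth of the savings. For cumulative cost, the worst case factor is exactly $1.5441\ldots$. For savings at all budgets simultaneously, the best universal ratio $\rho^*$ satisfies

$$
0.82\le\rho^*\le\frac{\sqrt3}{2}.
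$$

We have not determined $\rho^*$. By Proposition 1, doing so requires only the study of two-node networks without uncertainty.

The schedules of Theorems 2 and 3 are different, and we do not claim that one schedule attains both guarantees. Both rely on divisible capacity and on a cost function that stays fixed during construction. Indivisible projects, and demand that grows while the network is being built, would require other methods.
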